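# Sharp Alignment Guarantees via Imperfect Log-Loss Discriminators

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial alignment methods compare two distributions through the 1D outputs of a log-loss discriminator. The known justification of this reduction concerns an exactly optimal discriminator and a population cost of exactly zero. We determine what a small 1D cost $\delta$ implies when the discriminator has excess log-loss $\varepsilon$, with no assumptions on densities or on the form of the discriminator. For distribution alignment and relaxed alignment we find the exact worst-case trade-off. In particular, on a domain of unit diameter the $\beta$-admissible Wasserstein distance is at most $\frac12\sqrt\delta+\sqrt{(1+\beta/2)\varepsilon}$, and both coefficients are optimal. For support alignment with a buffer of $N$ samples we find the worst-case misalignment up to universal constants. For small $\delta$ and long buffers it tends to $1-e^{-\eta}$, where $\eta$ is the limit of $N\varepsilon/\log(1/\delta)$.

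## 1. Introduction

Discriminators provide the training signal for distribution alignment in generative modeling (Goodfellow et al., 2014) and domain adaptation (Ganin et al., 2016). Matching distributions exactly can be harmful under label shift. Wu et al. (2019) therefore ask only for a bounded density ratio, and Tong et al. (2021) ask only for equal supports.

Tong et al. (2021) treat all three goals through transport problems in the output space of a discriminator. Their Theorem 3.1 states that each of the three objectives vanishes for $(p,q)$ exactly when it vanishes for the pushforwards under the optimal log-loss discriminator. The statement about supports needs a hypothesis, which the conference version supplies: both densities are bounded above and below on their supports (Tong et al., 2022, Theorem 2.1). Later work on conditional support alignment relies on the same reduction (Nguyen et al., 2025).

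These equivalences do not cover the situation reached in training. The 1D cost is small but positive, the discriminator is imperfect, and the support cost is computed from a finite buffer.

In this paper, we replace the equivalences with sharp inequalities that allow for all three effects. Theorem 3.1 gives the exact trade-off between misalignment, 1D cost and discriminator error for every finite relaxation level. Theorems 4.1 and 4.2 treat the nearest-neighbor cost used by Adversarial Support Alignment (ASA). They identify the discriminator accuracy that is necessary and sufficient for this cost to certify support alignment, and the density-ratio bound that a finite buffer imposes. Appendix A discusses related work, and Appendix C contains all proofs.

## 2. Alignment objectives and discriminator error

**Notation.** Let $p,q$ be Borel probability measures on $\mathcal X=\mathbb R^n$, $n\ge2$, with Euclidean distance $d$. We call $(p,q)$ *normalized* if $\operatorname{supp}(p)\cup\operatorname{supp}(q)$ has diameter at most 1. We write $\sigma(t)=(1+e^{-t})^{-1}$, $\operatorname{logit}=\sigma^{-1}$, and $\mathrm{kl}(a\|b)$ for the binary relative entropy in nats. Throughout, $c=1+\beta$ and $\infty\cdot0=0$.

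### 2.1. Spectrum of alignment

For $0\le\beta<\infty$, the $\beta$-admissible Wasserstein distance of Wu et al. (2019) is

$$\mathcal D_W^\beta(p,q)=\inf_\gamma\ \mathbb E_{(x,y)\sim\gamma}[d(x,y)],$$

where $\gamma$ has first marginal $p$ and second marginal at most $cq$. It vanishes exactly when $p\le cq$. The case $\beta=0$ is the Wasserstein-1 distance. At the other end we set $\mathcal D_W^\infty(p,q)=\mathbb E_p[d(x,\operatorname{supp}(q))]$. The symmetric objectives of Tong et al. (2021) are

$$\mathcal D_W^{\beta_1,\beta_2}(p,q)=\mathcal D_W^{\beta_1}(p,q)+\mathcal D_W^{\beta_2}(q,p),\qquad \mathcal D_\triangle=\mathcal D_W^{\infty,\infty}.$$

We state bounds for one direction. Adding the two directions gives bounds for the symmetric objectives.

Our upper bounds control the *surplus*, or hockey-stick divergence,

$$H_c(p,q)=\max_A\,[p(A)-c\,q(A)],\qquad 1\le c\le\infty .$$

Thus $H_\infty(p,q)$ is the mass of the part of $p$ that is singular to $q$.

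**Proposition 2.1.** *For $\beta\in[0,\infty]$, normalized pairs satisfy $\mathcal D_W^\beta(p,q)\le H_c(p,q)$. Pairs with finite moments of order $r>1$ satisfy*

$$\mathcal D_W^\beta(p,q)\le\big[(\mathbb E_p\|x\|^r)^{1/r}+(\mathbb E_q\|x\|^r)^{1/r}\big]\,H_c(p,q)^{1-1/r}.$$

### 2.2. Log-loss discriminators

A *discriminator* is any Borel function $g:\mathcal X\to[-\infty,\infty]$. As in ASA, transport is performed on these logits with cost $|s-t|$. The points $\pm\infty$ are at infinite distance from every other point, and supports in the output space refer to this distance.

The log-loss $\mathbb E_p\log(1+e^{-g})+\mathbb E_q\log(1+e^{g})$ is minimized by $g^*=\operatorname{logit}f^*$, where $f^*=dp/d(p+q)$. The excess log-loss of $g$ is

$$\operatorname{Err}(g)=\int \mathrm{kl}\big(f^*\,\|\,\sigma(g)\big)\,d(p+q).\tag{1}$$

We first record what the optimal discriminator detects at $\beta=\infty$.

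**Proposition 2.2.** *For all $p,q$,*

$$\mathcal D_W^\infty(f^*_\sharp p,f^*_\sharp q)=H_\infty(p,q)\,\big(1-\operatorname{ess\,sup}_q f^*\big).$$

*Moreover, $\mathcal D_W^\infty(g^*_\sharp p,g^*_\sharp q)$ is $0$ if $p\ll q$, and is $\infty$ otherwise.*

**Remark 2.2.1.** Let $p$ be uniform on $[0,1]$ and let $q$ have density $8(\frac12-x)$ on $[0,\frac12]$. Then $\mathcal D_\triangle(p,q)=1/8$, while $\mathcal D_\triangle(f^*_\sharp p,f^*_\sharp q)=0$. So the support statement of Tong et al. (2021) fails without a hypothesis. Under the hypothesis of Tong et al. (2022), we have $\operatorname{ess\,sup}_qf^*<1$ and $H_\infty(p,q)=p(\mathcal X\setminus\operatorname{supp}(q))$, and their theorem follows. For logits, it suffices that the densities are positive on their supports.

## 3. Quantifying relaxed alignment in 1D

How inaccurate must a discriminator be to make a misalignment $h$ appear as a 1D cost $\delta$? For finite $\beta$, $h\in(0,1]$ and $\delta\in[0,\infty)$, define

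$$\mathcal E_\beta(h,\delta)=\inf\Big\{\mathrm{kl}(a\|a')+\frac{\mathrm{kl}(b\|b')}{1+\beta}\ :\ a-b=h,\ \ |\operatorname{logit}a'-\operatorname{logit}b'|\le\frac\delta h\Big\},\tag{2}$$

where $a,b\in[0,1]$ and $a',b'\in(0,1)$.

**Theorem 3.1.** *Let $0\le\beta<\infty$.*

1. *For all $p,q,g$, if $H_c(p,q)\ge h$ and $\mathcal D_W^\beta(g_\sharp p,g_\sharp q)\le\delta$, then $\operatorname{Err}(g)\ge\mathcal E_\beta(h,\delta)$.*
2. *Over all normalized pairs and all discriminators,*
$$\inf\big\{\operatorname{Err}(g):\ \mathcal D_W^\beta(p,q)\ge h,\ \ \mathcal D_W^\beta(g_\sharp p,g_\sharp q)\le\delta\big\}=\mathcal E_\beta(h,\delta).$$
*Pairs supported on three points already give this infimum.*

The proof matches the surplus of $p$ over $cq$ with unused capacity of $cq$. It then merges all matched pairs into one by Jensen's inequality. The excess log-loss is not jointly convex in masses and logits, but it turns out to be convex on the region that the matching needs.

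**Corollary 3.2.** *Let $\beta,\delta<\infty$, and suppose that $\mathcal D_W^\beta(g_\sharp p,g_\sharp q)\le\delta$ and $\operatorname{Err}(g)\le\varepsilon$. Then every $h\in(0,H_c(p,q)]$ satisfies*

$$h\le\tanh\frac{\delta}{4h}+\sqrt{(1+\beta/2)\,\varepsilon}.\tag{3}$$

*For normalized pairs,*

$$\mathcal D_W^\beta(p,q)\le\tfrac12\sqrt\delta+\sqrt{(1+\beta/2)\,\varepsilon}.\tag{4}$$

*For each $\beta$, neither coefficient in (4) can be decreased.*

**Remark 3.2.1.** At $\delta=\varepsilon=0$, inequality (3) gives $p\le cq$. Conversely, $p\le cq$ passes to every pushforward. Since $\sigma$ is a bijection, this recovers statements 1 and 2 of Theorem 3.1 of Tong et al. (2021) for arbitrary measures. For the optimal discriminator and a normalized pair, (3) strengthens them to

$$\mathcal D_W^\beta(g^*_\sharp p,g^*_\sharp q)\ \ge\ 2h\log\frac{1+h}{1-h},\qquad h=\mathcal D_W^\beta(p,q),$$

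uniformly in $\beta$.

**Remark 3.2.2.** For integer $c$, the bounds also hold when $\delta$ bounds the expected cost of the optimal $c$-to-1 assignment between two i.i.d. mini-batches of equal size. Indeed, the average of the empirical plans is admissible for $(g_\sharp p,g_\sharp q)$.

## 4. Support alignment with finite buffers

For $\varepsilon>0$, the bound (4) becomes vacuous as $\beta\to\infty$. A guarantee survives because ASA uses finitely many samples. The expected $\infty$-to-1 cost against a buffer of size $N$ is

$$\mathcal C_N(p,q;g)=\mathbb E\min_{1\le j\le N}|g(x)-g(y_j)|,$$

where $x\sim p$ and $y_1,\dots,y_N\sim q$ are independent. For $\beta\in[0,\infty]$ and $\delta,\varepsilon>0$, the best guarantee that this cost can give is

$$\Omega_\beta(N,\delta,\varepsilon)=\sup\big\{\mathcal D_W^\beta(p,q):\ (p,q)\text{ normalized},\ \ \mathcal C_N(p,q;g)\le\delta,\ \ \operatorname{Err}(g)\le\varepsilon\big\}.$$

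Support alignment is the case $\beta=\infty$. The answer depends on the *effective buffer size*

$$K=\max\{1,N/\ell\},\qquad \ell=1+\max\{0,\log(1/\delta)\}.$$

**Theorem 4.1.** *Let $N\ge1$ and $\delta,\varepsilon>0$, and put*

$$\Psi=\min\left\{1,\ K\varepsilon+\frac{\delta}{\log\big(e+\min\{\delta/(K\varepsilon),\ c/K\}\big)}\right\}.$$

1. *If $72K\le c\le\infty$, then $\Psi/96\le\Omega_\beta(N,\delta,\varepsilon)\le200\,\Psi$.*
2. *If $c\le K/32$, then $\Omega_\beta(N,\delta,\varepsilon)\ge1/4$.*

For small costs and long buffers, we also obtain the exact constant and the whole transition between the two cases.

**Theorem 4.2.** *Consider a sequence of parameters with $\delta\to0$, $K\to\infty$, $K\varepsilon\to\eta\in[0,\infty)$ and $c/K\to\rho\in[0,\infty]$. Then*

$$\Omega_\beta(N,\delta,\varepsilon)\ \longrightarrow\ \sup\{a-\rho b:\ 0\le b\le a\le1,\ \ \mathrm{kl}(b\|a)\le\eta\}.\tag{5}$$

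*The limit is $1-e^{-\eta}$ for support alignment, and it is $\max\{0,1-\rho\}$ when $\eta=0$.*

In both theorems, the upper bounds hold for $H_c(p,q)$ without normalization. The lower bounds hold even under the symmetric constraint $\mathcal C_N(p,q;g)+\mathcal C_N(q,p;g)\le\delta$.

**Effect of discriminator error.** As $\delta\to0$, Theorem 4.1 shows that $\Omega_\infty\to0$ if and only if $K\varepsilon\to0$. A longer buffer therefore requires a proportionally more accurate discriminator. For fixed $\delta,\varepsilon>0$, we even have $\Omega_\infty\to1$ as $N\to\infty$. To see this, decrease $\delta$ to $1/N$ and $\varepsilon$ to $\eta/K$, and apply Theorem 4.2 with arbitrarily large $\eta$.

**Effect of buffer size.** Tong et al. (2021) observed that ASA with short buffers behaves like distribution alignment. The case $\eta=0$ of Theorem 4.2 quantifies this effect. A cost $\delta$ forces approximate relaxed alignment at level $1+\beta\approx N/\log(1/\delta)$, and at no smaller multiple of that level. In the opposite direction, alignment makes the cost small.

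**Proposition 4.3.** *If $p\ll q$ and $g$ is integrable under $p+q$, then $\mathcal C_N(p,q;g)\to0$ as $N\to\infty$. If $p\le cq$ with $c<\infty$ and $|g|\le M$, then $\mathcal C_N(p,q;g)\le4cM/(N+1)$.*

**Scope.** The results concern a fixed discriminator evaluated on independent samples, and $\operatorname{Err}(g)$ is its population error. We do not analyze training dynamics or buffer entries produced by earlier discriminators. The exact constants refer to misalignment in one direction.

## A. Related work

**Alignment in the discriminator output space.** The closest results are Theorem 3.1 of Tong et al. (2021), and Theorem 2.1 and Proposition 4.3 of Tong et al. (2022). The 1D objectives and history buffers studied here come from those papers. Kunkel & Trabs (2024) compare the value of the GAN objective over Lipschitz discriminators with the Wasserstein distance. Our bounds concern a different quantity, the transport cost between the outputs of an arbitrary discriminator.

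**Sharp divergence inequalities.** Two boundary cases of Theorem 3.1 are classical. For $\beta=0$, the cases $\operatorname{Err}(g)=0$ and $\delta=0$ amount to the tight lower bounds on the Jeffreys and Jensen–Shannon divergences given total variation (Gilardoni, 2006; see also Sason, 2014). Reducing an extremal problem to a few atoms is a standard strategy for $f$-divergences (Harremoës & Vajda, 2011; Guntuboyina et al., 2013). We follow this strategy, but the free discriminator and the transport constraint require a separate argument.

**Excess risk and sample size.** Surrogate regret bounds convert excess loss into guarantees for thresholded predictions (Bartlett et al., 2006; Reid & Williamson, 2011). Proposition B.4 is an elementary bound of this kind, related to the post-processing view of calibration (Błasiok et al., 2023). The principle that $N$ samples resolve log-ratios only up to about $\log N$ is familiar from importance sampling (Chatterjee & Diaconis, 2018) and density-ratio estimation (Rhodes et al., 2020).

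## B. Auxiliary theoretical results

### B.1. Reduction to two points

In this subsection $c<\infty$. Put $m=p\wedge cq$, $\nu_+=p-m$ and $\nu_-=cq-m$, so that $\nu_+(\mathcal X)=H_c(p,q)$. The first statement adapts the familiar fact that common mass need not move under a metric cost.

**Proposition B.1.** *There is a measure $\pi$ on $\mathcal X\times\mathcal X$ with first marginal $\nu_+$, second marginal at most $\nu_-$, and $\int|g(x)-g(y)|\,d\pi\le\mathcal D_W^\beta(g_\sharp p,g_\sharp q)$.*

An atom with $p$-mass $u$, $q$-mass $v$ and logit $t$ contributes

$$R(u,v;t)=(u+v)\,\mathrm{kl}\Big(\frac u{u+v}\,\Big\|\,\sigma(t)\Big)$$

to (1). This function is homogeneous of degree one in $(u,v)$. Let $I(u,w)=u\log(u/w)-u+w$. For $u+v>0$ and real $t$, differentiation gives

$$R(u,v;t)=\min_{\lambda>0}\,[I(u,e^t\lambda)+I(v,\lambda)],\tag{6}$$

with minimizer $\lambda=(u+v)\sigma(-t)$.

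Let $\tau=\log c$. For $\kappa,\kappa_1,\kappa_2,\Delta\ge0$ and real $z$, define

$$G_+(\kappa,z)=R\big(1+\kappa,\tfrac\kappa c;\tau+z\big),\qquad G_-(\kappa,z)=R\big(\kappa,\tfrac{1+\kappa}c;\tau-z\big),$$

$$F(\kappa_1,\kappa_2,\Delta)=\inf_{|z_1+z_2|\le\Delta}\,[G_+(\kappa_1,z_1)+G_-(\kappa_2,z_2)].$$

**Proposition B.2.** *The function $F$ is convex on $[0,\infty)^3$, and is nonincreasing in $\kappa_1$ and in $\Delta$.*

**Proposition B.3.** *For $0\le b<a\le1$,*

$$\inf_{|t_1-t_2|\le\Delta}\Big[R\big(a,\tfrac bc;t_1\big)+R\big(1-a,\tfrac{1-b}c;t_2\big)\Big]=\inf_{|\operatorname{logit}a'-\operatorname{logit}b'|\le\Delta}\Big[\mathrm{kl}(a\|a')+\frac{\mathrm{kl}(b\|b')}c\Big].$$

### B.2. Thresholds of an imperfect discriminator

Let $\operatorname{Err}_B(g)$ denote the integral (1) restricted to a Borel set $B$.

**Proposition B.4.** *Let $t\in\mathbb R$.*

1. *If $g\le t$ on $B$ and $0\le x<1$, then $\operatorname{Err}_B(g)\ge p(B)\log(1+xe^{-t})+q(B)\log(1-x)$.*
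2. *If $g\ge t$ on $B$ and $0\le y<e^t$, then $\operatorname{Err}_B(g)\ge p(B)\log(1-ye^{-t})+q(B)\log(1+y)$.*

### B.3. Examples with small nearest-neighbor cost

Fix an integer $J\ge0$ and numbers $r\ge2$, $w\in[0,\frac12]$, $\theta\in[0,1]$ and $s\ge0$. Put

$$p_j=\frac{r^{-j}}{\sum_{i=0}^Jr^{-i}},\qquad q_j=p_{J-j},\qquad 0\le j\le J.$$

Define $p,q,g$ on the following atoms. We call $x_0,\dots,x_J$ the *chain*, and note that $g=g^*$ on it.

| Atom | $p$-mass | $q$-mass | $g$ |
|---|---|---|---|
| $x_j$ | $(1-w)p_j$ | $(1-w)q_j$ | $(J-2j)\log r$ |
| $x_+$ | $w(1-\theta)$ | $w\theta$ | $J\log r+s$ |
| $x_-$ | $w\theta$ | $w(1-\theta)$ | $-J\log r-s$ |

**Proposition B.5.** *In this construction,*

$$\mathcal C_N(p,q;g)+\mathcal C_N(q,p;g)\le4ws+\mathbf 1_{\{J\ge1\}}\,\frac{4\log r}{\exp(N(1-w)q_0)-1}.$$

## C. Proofs of the theoretical results

### C.1. Proof of Proposition 2.1

Write $H=H_c(p,q)$. For finite $c$, leave $p\wedge cq$ in place and move $(p-cq)_+$ to the multiple of $(q-p)_+$ that has mass $H$. The multiplier is at most 1 because $H_c\le H_1$. The plan is admissible because $(q-p)_+\le(cq-p)_+$. It moves mass $H$, which proves the first bound. The moved mass is dominated by $p$ at departure and by $q$ at arrival. The second bound follows from $d(x,y)\le\|x\|+\|y\|$ and Hölder's inequality.

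For $c=\infty$, we have $p(\mathcal X\setminus\operatorname{supp}(q))\le H$, which gives the first bound. For the second, use $d(x,\operatorname{supp}(q))\le\|x\|+(\mathbb E_q\|y\|^r)^{1/r}$ and Hölder's inequality. ∎

### C.2. Proof of Proposition 2.2

On $(0,1)$, the measures $f^*_\sharp p$ and $f^*_\sharp q$ have densities $t$ and $1-t$ with respect to $f^*_\sharp(p+q)$, so they are equivalent there. Hence $f^*_\sharp p$-almost every point of $(0,1)$ lies in $\operatorname{supp}(f^*_\sharp q)$. Also,

$$p(f^*=0)=q(f^*=1)=0,\qquad p(f^*=1)=H_\infty(p,q).$$

Only the value 1 contributes to the cost, and its distance from $\operatorname{supp}(f^*_\sharp q)$ is $1-\operatorname{ess\,sup}_qf^*$. For logits the same argument applies, and the corresponding distance is infinite. ∎

### C.3. Proof of Proposition B.1

An optimal plan for $(g_\sharp p,g_\sharp q)$ exists. Indeed, $[-\infty,\infty]^2$ is compact in the order topology, the constraints are weakly closed, and the cost is lower semicontinuous. Draw $(s,t)$ from this plan, then draw $x\sim p(\cdot\mid g=s)$ and $y\sim q(\cdot\mid g=t)$. Write the law of $(x,y)$ as $p(dx)k(x,dy)$. Then $pk\le cq$, and the mean of $|g(x)-g(y)|$ is the optimal cost.

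Let $\vartheta=dm/d(cq)\in[0,1]$. Start particles with distribution $\nu_+$ and move them repeatedly with the kernel $k$. After each arrival at $y$, a particle continues with probability $\vartheta(y)$ and otherwise stops. The successive departure measures are $\mu_0=\nu_+$ and $\mu_{j+1}=\vartheta\cdot(\mu_jk)$. Since

$$\nu_++\vartheta\cdot(pk)\le\nu_++m=p,$$

induction on partial sums gives $\sum_j\mu_j\le p$. In particular, almost every particle stops. The distribution of stopping points is

$$(1-\vartheta)\cdot\Big(\sum_j\mu_j\Big)k\le(1-\vartheta)\,cq=\nu_-.$$

Let $\pi$ be the joint distribution of starting and stopping points. By the triangle inequality, its cost is at most $\sum_j\iint|g(x)-g(y)|\,\mu_j(dx)k(x,dy)$. This is at most the optimal cost because $\sum_j\mu_j\le p$. ∎

### C.4. Proof of Proposition B.2

Let $z_*(\kappa)=\log(1+1/\kappa)$, with $z_*(0)=\infty$. Each $G_\pm(\kappa,\cdot)$ is nonnegative and decreasing up to $z_*(\kappa)$. For $\kappa>0$ it vanishes at that point. For $\kappa,z\ge0$, set

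$$\varphi_\pm(\kappa,z)=G_\pm\big(\kappa,\min\{z,z_*(\kappa)\}\big)=\min_{z'\le z}G_\pm(\kappa,z').$$

**Step 1: $\varphi_\pm$ are convex.** Let $\kappa>0$. Write $G=G_\pm=R(u,v;t)$ and $f=\sigma(t)$. In both cases $\partial_\kappa(u,v)=(1,1/c)$ and $|u-cv|=1$. From

$$R=u\log(1+e^{-t})+v\log(1+e^t)+u\log u+v\log v-(u+v)\log(u+v)$$

we obtain

$$G_{\kappa\kappa}=\frac1{c^2uv(u+v)},\qquad G_{zz}=(u+v)f(1-f),\qquad G_{\kappa z}=\pm\frac{f-c(1-f)}c .$$

Since $u/(cv)=e^{\pm z_*}$ and $f/(c(1-f))=e^{\pm z}$, the Hessian determinant is

$$\frac{f(1-f)}c\left[\frac{(u-cv)^2}{cuv}-\frac{(f-c(1-f))^2}{cf(1-f)}\right]=\frac{2f(1-f)}c\,(\cosh z_*-\cosh z).$$

So the Hessian is positive semidefinite when $0\le z\le z_*(\kappa)$.

On the curve $z=z_*(\kappa)$, the function $G$ attains its minimum 0, so its gradient vanishes. Hence $\varphi_\pm$ is $C^1$ in the open quadrant, and it is zero on the convex set $\{z\ge z_*(\kappa)\}$. Every segment in the open quadrant splits into at most three pieces on which $\varphi_\pm$ is convex, with matching derivatives at the junctions. This proves convexity, which extends to the closed quadrant by continuity.

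**Step 2: $F$ is convex.** We claim that

$$F(\kappa_1,\kappa_2,\Delta)=\inf\{\varphi_+(\kappa_1,z_1)+\varphi_-(\kappa_2,z_2):\ z_1,z_2\ge0,\ z_1+z_2\le\Delta\}.\tag{7}$$

The inequality "$\le$" follows by replacing $z_i$ with $\min\{z_i,z_*(\kappa_i)\}$.

For "$\ge$", take real $z_1,z_2$ with $|z_1+z_2|\le\Delta$, and minimize $G_++G_-$ while keeping $z_1+z_2$ fixed. The objective tends to infinity in both directions, so a minimizer exists. Let $n_1,n_2>0$ be the values of $u+v$ in the two terms. Since $\partial_tR=(u+v)\sigma(t)-u$, the minimizer satisfies

$$n_1\sigma(\tau+z_1)+n_2\sigma(\tau-z_2)=1+\kappa_1+\kappa_2=(n_1+n_2)\sigma(\tau).$$

This forces $z_1z_2\ge0$, so $|z_1|+|z_2|\le\Delta$. As $G_\pm(\kappa,z)\ge\varphi_\pm(\kappa,|z|)$, we obtain (7). Partial minimization of a convex function over a convex set preserves convexity, so $F$ is convex.

**Step 3: monotonicity.** Monotonicity in $\Delta$ is immediate. Bounding relative entropy by the $\chi^2$-divergence gives $G_+(\kappa,0)\le1/(c(u+v))\le1$. Thus $F$ is convex and bounded above as a function of $\kappa_1\in[0,\infty)$, and is therefore nonincreasing in it. ∎

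### C.5. Proof of Proposition B.3

Apply (6) to both terms, with variables $\lambda_1,\lambda_2$. Reparameterize by

$$(e^{t_1}\lambda_1,\,e^{t_2}\lambda_2)=w\,(a',1-a'),\qquad(\lambda_1,\lambda_2)=\frac\lambda c\,(b',1-b'),$$

where $w,\lambda>0$ and $a',b'\in(0,1)$. Then $t_1-t_2=\operatorname{logit}a'-\operatorname{logit}b'$, and the objective becomes

$$\mathrm{kl}(a\|a')+I(1,w)+\frac{\mathrm{kl}(b\|b')+I(1,\lambda)}c .$$

The terms $I(1,\cdot)$ are nonnegative and vanish at $w=\lambda=1$. ∎

### C.6. Proof of Theorem 3.1

**Statement 1.** We may assume $\operatorname{Err}(g)<\infty$. Scale the measure of Proposition B.1 down to total mass $h$, and call it $\pi$. Its marginals are at most $\nu_+$ and $\nu_-$.

Let $A_+$ and $A_-$ be the sets where the density of $p-cq$ with respect to $p+q$ is positive and negative, respectively. On $A_\pm$ put $\kappa=dm/d\nu_\pm$. Then

$$(p,q)=\big(1+\kappa,\tfrac\kappa c\big)\nu_+\ \text{ on }A_+,\qquad(p,q)=\big(\kappa,\tfrac{1+\kappa}c\big)\nu_-\ \text{ on }A_-.$$

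The sets are disjoint and $p$ has mass 1. Hence, for $(x,y)\sim\pi/h$,

$$\mathbb E[1+\kappa(x)+\kappa(y)]\le\frac1h,\qquad\mathbb E|g(x)-g(y)|\le\frac\delta h,$$

$$\operatorname{Err}(g)\ge h\,\mathbb E\big[G_+(\kappa(x),g(x)-\tau)+G_-(\kappa(y),\tau-g(y))\big].$$

Both logits are finite almost surely. Otherwise, finite transport cost would force them to be the same infinity, and one of the two error terms would be infinite. Therefore

$$\operatorname{Err}(g)\ge h\,\mathbb E\,F\big(\kappa(x),\kappa(y),|g(x)-g(y)|\big).$$

By Proposition B.2, we can apply Jensen's inequality and then increase the first and third arguments. This gives

$$\operatorname{Err}(g)\ge hF(\kappa_1,\kappa_2,\delta/h)\quad\text{for some }\kappa_1,\kappa_2\ge0\text{ with }1+\kappa_1+\kappa_2=1/h.$$

Put $a=h(1+\kappa_1)$ and $b=h\kappa_1$. Then $a-b=h$, $1-a=h\kappa_2$ and $1-b=h(1+\kappa_2)$. By homogeneity, $hF(\kappa_1,\kappa_2,\delta/h)$ is the left side of Proposition B.3 with $\Delta=\delta/h$. It is therefore at least $\mathcal E_\beta(h,\delta)$.

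**Statement 2.** The inequality "$\ge$" follows from statement 1 and Proposition 2.1. For "$\le$", take $a-b=h$ and $|t_1-t_2|\le\delta/h$. On the vertices of a unit equilateral triangle, set

$$p=(a,\,1-a,\,0),\qquad q=\Big(\frac bc,\ \frac{1-b}c,\ 1-\frac1c\Big),\qquad g=(t_1,\,t_2,\,-\infty).$$

Every admissible plan removes mass at least $h$ from the first vertex. Moving exactly this mass to the second vertex is admissible. Thus $\mathcal D_W^\beta(p,q)=h$, and the 1D cost is at most $h|t_1-t_2|\le\delta$. The third vertex contributes no error. By Proposition B.3, the infimum of $\operatorname{Err}(g)$ over these examples is $\mathcal E_\beta(h,\delta)$. ∎

### C.7. Proof of Corollary 3.2

The constraint in (2) gives $a'-b'\le\tanh(\delta/(4h))$, because the increment of $\sigma$ over an interval of given length is largest when the interval is centered at 0. By the Pinsker and Cauchy–Schwarz inequalities,

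$$\mathrm{kl}(a\|a')+\frac{\mathrm{kl}(b\|b')}c\ge2(a-a')^2+\frac2c(b-b')^2\ge\frac2{1+c}\big(h-(a'-b')\big)^2 .$$

Theorem 3.1 now gives (3). If $h>\frac12\sqrt\delta$, then $\tanh(\delta/(4h))\le\frac12\sqrt\delta$. Together with Proposition 2.1, this proves (4).

For optimality we use statement 2 of Theorem 3.1 with $h\to0$. The choice $a=a'=\frac{1+h}2$, $b=b'=\frac{1-h}2$ shows that $\mathcal E_\beta(h,\delta)=0$ at $\delta=2h\log\frac{1+h}{1-h}\sim4h^2$. So the first coefficient is optimal. The choice

$$a'=b'=\tfrac12,\qquad a=\tfrac12+\frac h{1+c},\qquad b=\tfrac12-\frac{ch}{1+c}$$

gives $\mathcal E_\beta(h,0)\le(1+o(1))\,2h^2/(1+c)$. So the second coefficient is optimal. ∎

### C.8. Proof of Proposition B.4

Let $f=\sigma(g)$. If $u,v>0$ and $fu+(1-f)v\le1$, the log-sum inequality gives

$$\mathrm{kl}(f^*\|f)\ge f^*\log u+(1-f^*)\log v .$$

The condition holds for $(u,v)=(1+xe^{-t},1-x)$ where $g\le t$, and for $(u,v)=(1-ye^{-t},1+y)$ where $g\ge t$. Integrate over $B$ against $p+q$. ∎

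### C.9. Proof of Proposition B.5

By symmetry the two directions have the same cost, so consider $\mathcal C_N(p,q;g)$. First move a $p$-sample at $x_\pm$ to the nearest end of the chain. This costs $ws$ in expectation.

Now start from $x_j$. Let $V$ count the integers $k\in\{0,\dots,J-1\}$ for which no $q$-sample lies in $\{x_i:|i-j|\le k\}$. If some $q$-sample lies on the chain, the distance to the nearest sampled logit is at most $2V\log r$. Otherwise $V=J$, and the distance is at most $2V\log r+s$. The second case has probability $w^N\le w$.

The $k$-th set contains at least $k+1$ atoms, each of $q$-mass at least $(1-w)q_0$. Hence

$$\mathbb EV\le\sum_{k=0}^{J-1}e^{-(k+1)N(1-w)q_0}.$$

Summing the geometric series and doubling proves the claim. ∎

### C.10. Proof of Theorem 4.1

**Upper bound.** Suppose that $\mathcal C_N(p,q;g)\le\delta$ and $\operatorname{Err}(g)\le\varepsilon$. Let $A$ attain $H=H_c(p,q)$, and put $P(t)=p(g>t)$ and $Q(t)=q(g>t)$. The nearest-neighbor distance is at least the length of $\{t:\max_jg(y_j)\le t<g(x)\}$. Therefore

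$$\delta\ge\int_{\mathbb R}P(t)\,(1-Q(t))^N\,dt.\tag{8}$$

For $z\in[0,1]$, concavity gives $\log(1+z/2)\ge z\log\frac32$ and $\log(1-z/2)\ge-z\log2$. Let $t\ge0$. Proposition B.4(2), with $y=\frac12$ and $B=\{g>t\}$, yields

$$Q(t)\le3\varepsilon+2e^{-t}P(t).\tag{9}$$

Proposition B.4(1), with $x=\frac12$ and $B=A\cap\{g\le t\}$, yields $p(B)-2e^tq(B)\le3\varepsilon e^t$. Consequently,

$$H\le P(t)+3\varepsilon e^t\qquad\text{whenever }2e^t\le c.\tag{10}$$

If $H\le200K\varepsilon$, there is nothing to prove. Otherwise set

$$t_0=\log(12K),\qquad t_1=\log\min\Big\{\frac H{6\varepsilon},\frac c2\Big\},\qquad\Lambda=t_1-t_0=\log\min\Big\{\frac H{72K\varepsilon},\frac c{24K}\Big\}\ge1 .$$

For $t\in[t_0,t_1]$, inequality (10) gives $P(t)\ge H/2\ge3\varepsilon e^t$. Then (9) gives

$$Q(t)\le3e^{-t}P(t)\le\frac{P(t)}{4K}\le\frac14 .$$

Since $N/K\le\ell$, it follows that $(1-Q(t))^N\ge e^{-2NQ(t)}\ge e^{-\ell P(t)/2}$. By (8), some value $v=P(t)\in[H/2,1]$ satisfies

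$$v\,e^{-\ell v/2}\le\delta/\Lambda.\tag{11}$$

We claim that $\ell v\le2$. This is clear if $\delta\ge1$, since then $\ell=1$. If $\delta<1$, then $\delta=e^{1-\ell}$, and (11) gives $\ell v\le\ell e^{1-\ell/2}\le2$. Substituting the claim into (11) gives $v\le e\delta/\Lambda$, and so

$$\Lambda\le2e\,\delta/H .$$

If $e^\Lambda=c/(24K)$, then

$$\log(e+c/K)\le\Lambda+\log25\le5\Lambda\le28\,\delta/H .$$

If $e^\Lambda=H/(72K\varepsilon)$, then

$$\log\Big(e+\frac\delta{K\varepsilon}\Big)=\log\Big(e+72e^\Lambda\frac\delta H\Big)\le\Lambda+72\frac\delta H\le78\,\frac\delta H .$$

In either case $H\le78\,\delta/\log(e+\min\{\delta/(K\varepsilon),c/K\})$. Since also $H\le1$, we conclude that $H\le200\Psi$. Proposition 2.1 gives the bound on $\Omega_\beta$.

**Lower bounds.** Given a finitely supported example, place a chosen atom $x$ at one end of a unit segment and all other atoms arbitrarily close to the other end. This changes neither the error nor the 1D cost. Hence every example that meets the two constraints gives

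$$\Omega_\beta\ge p(\{x\})-c\,q(\{x\}).\tag{12}$$

Use the construction of Appendix B.3 with $r=2$ and $J=\max\{0,\lfloor\log_2(N/(8\ell))\rfloor\}$. Then $K/16\le2^J\le K$. If $J\ge1$, then $N(1-w)q_0\ge N2^{-J}/4\ge2\ell$. Since $4\log2/(e^{2\ell}-1)\le\delta/2$, Proposition B.5 bounds the symmetric cost by $4ws+\delta/2$.

For statement 2, take $w=0$. Then $g=g^*$, and (12) at $x_0$ gives $\Omega_\beta\ge p_0(1-c2^{-J})\ge1/4$.

For statement 1, first take $\theta=0$. Then (12) at $x_+$ gives $\Omega_\beta\ge w$ whenever the constraints hold, and

$$\operatorname{Err}(g)=2w\log(1+2^{-J}e^{-s})\le32\,we^{-s}/K .$$

Both of the following choices meet the constraints:

$$s=0,\quad w=\min\Big\{\frac12,\frac{K\varepsilon}{32}\Big\};\qquad\qquad s=\log\Big(e+\frac\delta{K\varepsilon}\Big),\quad w=\min\Big\{\frac12,\frac\delta{32s}\Big\}.$$

For finite $c\ge72K$, we also use

$$\theta=\frac1{1+2c},\qquad s=\log\frac{2c}{2^J},\qquad w=\min\Big\{\frac12,\frac\delta{16\log(e+c/K)}\Big\}.$$

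Here $g=g^*$ and $0\le s\le\log(32c/K)\le2\log(e+c/K)$, so both constraints hold. The surplus at $x_+$ is $wc/(1+2c)\ge w/3$.

The best of these examples gives $\Omega_\beta\ge\frac1{48}\min\{1,T\}$, where $T$ is the larger of the two summands in $\Psi$. Hence $\Omega_\beta\ge\Psi/96$. ∎

### C.11. Proof of Theorem 4.2

We suppress the sequence index. Eventually $N=K\ell$ and $\delta=e^{1-\ell}$, with $\ell\to\infty$.

**Upper bound.** Take any sequence of triples $(p,q,g)$ that meet the constraints, and keep the notation $A,H,P,Q$ of Appendix C.10. It suffices to consider subsequences along which

$$H\to\bar H>0,\qquad p(A)\to a,\qquad Kq(A)\to b\in[0,\infty].$$

Then $a>0$ and $\bar H\le a-\rho\min\{a,b\}$. If $b\ge a$, we are done, because $(a,a)$ is feasible in (5). So assume $b<a$. We must show that $\mathrm{kl}(b\|a)\le\eta$.

Let $\xi=1/\ell$, and let $t$ be the smallest point of $[-\infty,\infty]$ with $P(t)\le\xi$. For real $u<t$, restricting (8) to $[u-\xi,u]$ gives $\delta\ge\xi^2(1-Q(u-\xi))^N$. Thus

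$$Q(u-\xi)\ge\alpha:=1-(\delta\ell^2)^{1/N},\qquad K\alpha\to1.\tag{13}$$

If $t=\infty$, then $q(g=\infty)\ge\alpha$. Once $\alpha>0$, this would make the error infinite. So eventually $t<\infty$.

Next, $Ke^{-t}$ is eventually bounded. Suppose that $t\le\log(K/M)$ infinitely often, for some constant $M>0$. Apply Proposition B.4(1) with $x=\frac12$ to $A\cap\{g\le\log(K/M)\}$, which has $p$-mass at least $p(A)-\xi$. Multiplying by $K$ and taking limits gives $\eta\ge aM/2-b\log2$, which fails for large $M$. We may therefore assume that $t$ is real and $Ke^{-t}\to v\in[0,\infty)$.

Consider the disjoint sets $B_1=A\cap\{g\le t\}$ and $B_2=\{g>t-2\xi\}\setminus A$. By the definition of $t$ and by (13) with $u=t-\xi$,

$$p(B_1)\ge p(A)-\xi,\quad q(B_1)\le q(A),\quad p(B_2)\le1-p(A),\quad q(B_2)\ge\alpha-q(A).$$

Fix $x\in[0,1)$ and $y\ge0$. Apply Proposition B.4(1) to $B_1$ at threshold $t$, and Proposition B.4(2) to $B_2$ at threshold $t-2\xi$. The latter is eventually allowed because $t\to\infty$. Adding, multiplying by $K$ and taking limits gives

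$$\eta\ge v\,[ax-(1-a)y]+b\log(1-x)+(1-b)\log(1+y).$$

If $a=1$, letting $y\to\infty$ gives a contradiction. So $a<1$. Set $y=ax/(1-a)$ and let $x\uparrow1-b/a$. The first term vanishes, and the others tend to $\mathrm{kl}(b\|a)$, as required.

**Lower bound.** It suffices to treat pairs $b\le a$ with $a=b$ or $\mathrm{kl}(b\|a)<\eta$. Any other feasible pair in (5) is a limit of these, obtained by decreasing $a$ slightly. Fix $\zeta>0$, small enough that $(1+\zeta)\mathrm{kl}(b\|a)<\eta$ if $b<a$.

Use the construction of Appendix B.3 with

$$w=0,\qquad J=\Big\lceil\frac{\log K}\ell\Big\rceil,\qquad r=\Big(\frac K{1+\zeta}\Big)^{1/J}.$$

Since $\frac12\min\{\ell,\log K\}\le(\log K)/J\le\ell$, we have $r\to\infty$ and $\log r\le\ell$. Hence $p_0\to1$ and $Kq_0\to1+\zeta$. By Proposition B.5, the symmetric cost is at most

$$\frac{4\ell}{\exp((1+\zeta+o(1))\ell)-1},$$

which is eventually below $\delta=e^{1-\ell}$.

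Split $x_0$ into two atoms with $(p,q)$-masses $(ap_0,bq_0)$ and $((1-a)p_0,(1-b)q_0)$. Give both the original logit $\log(p_0/q_0)$, so that the 1D cost is unchanged. If $a=b$, the error is zero. Otherwise $0<a<1$, and taking $\lambda=aq_0$ and $\lambda=(1-a)q_0$ in (6) gives

$$\operatorname{Err}(g)\le q_0\,\mathrm{kl}(b\|a),$$

which is eventually at most $\varepsilon$. By (12),

$$\Omega_\beta\ge ap_0-cbq_0\longrightarrow a-(1+\zeta)\rho b .$$

Letting $\zeta\downarrow0$ proves (5).

Finally, for $\rho=\infty$ only $b=0$ contributes to the supremum, and $\mathrm{kl}(0\|a)\le\eta$ means $a\le1-e^{-\eta}$. For $\eta=0$ the constraint forces $a=b$, which gives $\max\{0,1-\rho\}$. ∎

### C.12. Proof of Proposition 4.3

If $p\ll q$, then $g(x)\in\operatorname{supp}(g_\sharp q)$ for $p$-almost every $x$. So $\min_{j\le N}|g(x)-g(y_j)|\to0$ almost surely. This minimum is dominated by the integrable variable $|g(x)-g(y_1)|$, which proves the first claim.

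If $p\le cq$, then $\mathcal C_N(p,q;g)\le c\,\mathcal C_N(q,q;g)$. By exchangeability, $\mathcal C_N(q,q;g)$ is the expected average nearest-neighbor distance among $N+1$ points of $[-M,M]$. Each gap between consecutive points is used at most twice, so these distances sum to at most $4M$. ∎
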